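# A near-linear time approximation scheme for the tight shift-coupling cost of DiPA

Claude

*Autonomous unpublished manuscript*

## Summary

We study the cost of the best shift-coupling proof of privacy for a DiPA, an automaton with one storage variable and Laplace noise with positive rational parameters. Nittoor ("Optimizing shift-coupling proofs of privacy for DiPA", 2023) bounds this cost by linear programs, one for each sequence of segments. The additive error of that bound can exceed the cost by any factor. The same paper decides in linear time whether the cost is finite, and conjectures that computing it is NP-hard.

We replace the additive error by an arbitrarily small relative error, and treat all paths at once. For a DiPA of size $N$ and $0<\eta\le1$, a deterministic algorithm computes the tight cost within a factor $1+\eta$ using

$$O\!\left(\frac N\eta\,\min\Big\{\frac1\eta,\sqrt N\Big\}\log\frac N\eta\right)$$

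arithmetic operations (Theorem 1). This is $O(N\log N)$ for fixed $\eta$. We also prove the conjecture: deciding whether the tight cost exceeds a given number is NP-complete, even for a single sequence of segments. Under the Strong Exponential Time Hypothesis, no scheme that is polynomial in the input length has an exponent of $1/\eta$ below one (Theorem 2). Both results carry over to the least $D$ for which the automaton is $D\varepsilon$-differentially private for all $\varepsilon>0$.

## Contents

1. Shift-coupling proofs and their cost
2. The tight cost as a one-counter problem
3. Approximating the tight cost in near-linear time
4. Can the tight cost be computed exactly?
5. What do these results say about privacy?

Lemmata

## 1 Shift-coupling proofs and their cost

### 1.1 DiPA

We use the model of Chadha, Sistla and Viswanathan ("On Linear Time Decidability of Differential Privacy for Programs with Unbounded Inputs", LICS 2021).

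A DiPA $\mathcal A$ has a storage variable `x` and finitely many states. Each state is an input or a non-input state, and has rational parameters $d,d'>0$ and $\mu,\mu'$. At an input state the automaton reads a real $a$; at a non-input state we put $a=0$. It draws `insample` and `insample'` independently, with densities proportional to $e^{-d\varepsilon|z-\mu-a|}$ and $e^{-d'\varepsilon|z-\mu'-a|}$.

A transition has guard `true`, $<$ or $\ge$, where the last two compare `insample` with `x`. It outputs a symbol or one of the two samples. An *assignment* transition also stores `insample` in `x`. The automaton halts if no guard holds. We require the following.

- A state has either one outgoing transition with guard `true`, or at most one for each of $<$ and $\ge$.
- Two transitions from the same state have different outputs, at least one of which is a symbol.
- Transitions from non-input states have guard `true`.
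- The initial state has an outgoing assignment transition with guard `true`.

Let $N$ be the number of states plus transitions. Paths start at the initial state, and we discard unreachable states.

### 1.2 The tight cost

Fix a path $\rho=t_1\cdots t_m$. Let $d_i,d_i'$ be the parameters of the state that $t_i$ leaves. Let $\iota_i$ be $1$ if that state is an input state and $0$ otherwise. For $i\ge2$, let $at(i)$ be the last assignment step before $i$. Let $O$ and $O'$ be the sets of steps that output `insample` and `insample'`.

**Definition 1.1.** *Shifts $\gamma\in\mathbb R^m$ are **valid** for $\rho$ if*

$$\gamma_i\le\gamma_{at(i)}\ \text{ when $t_i$ has guard }<,\qquad \gamma_i\ge\gamma_{at(i)}\ \text{ when $t_i$ has guard }\ge,\qquad \gamma_i=0\ \text{ for } i\in O.$$

**Definition 1.2.** *For input differences $\Delta\in\mathbb R^m$ with $|\Delta_i|\le\iota_i$, put*

$$opt(\rho,\Delta)=\min_{\gamma\text{ valid}}\ \sum_{i=1}^m d_i|\Delta_i-\gamma_i|+\sum_{i\in O'}d_i'|\Delta_i|.$$

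*Let $opt(\rho)=\max_\Delta opt(\rho,\Delta)$. The **tight cost** of $\mathcal A$ is $opt(\mathcal A)=\sup_\rho opt(\rho)$.*

This is Nittoor's optimization problem, measured in units of $\varepsilon$. That paper lets every step read an input, and constrains an output of `insample'` like one of `insample`. Its problem is therefore the case $\iota\equiv1$, $O'=\emptyset$. Its restriction to $\gamma\in[-1,1]^m$ changes nothing, since clipping preserves validity and does not increase the cost.

### 1.3 What is known about the tight cost

The coupling method comes from "Proving Differential Privacy via Probabilistic Couplings" by Barthe, Gaboardi, Grégoire, Hsu and Strub (LICS 2016). Farzan, Li, Nikolov and Nittoor use it to decide privacy in "Efficient Decision Procedures for Differential Privacy via Probabilistic Couplings" (TPDP 2024).

Chadha, Sistla and Viswanathan decide in linear time whether some $D$ makes a DiPA $D\varepsilon$-private for all $\varepsilon$. They compute one such $D$, without an approximation guarantee, and leave open how the difficulty of checking a given $D$ compares. With Bhusal, they extend the decision problem to several variables ("Deciding Differential Privacy of Online Algorithms with Multiple Variables", CCS 2023).

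The closest result to ours is Nittoor's Theorem 4. It says that on a given sequence of segments, the best *relaxed* proof, whose shifts ignore $\Delta$, exceeds the tight cost by at most the sum of the $d_i$ over assignment steps. There may be exponentially many sequences, and the ratio of the two costs is unbounded. For example, take two input transitions with symbol outputs, guards `true` and $<$, and parameters $d_1=B$, $d_2=1$. The shifts $\gamma_1=\gamma_2=\Delta_1$ cost at most $2$. Any $\gamma_1$ chosen without seeing $\Delta_1$ costs at least $B$ in the worst case.

We know of no earlier polynomial-time algorithm that approximates $opt(\mathcal A)$ within a constant factor.

## 2 The tight cost as a one-counter problem

### 2.1 Dualizing the problem with fixed $\rho$

Duality turns the max-min problem into a pure maximization, in which one real counter records everything that matters about a prefix of the path.

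**Definition 2.1.** *Let $t$ leave a state with parameters $d,d'$ and input indicator $\iota$. Its **capacity** $u_t$, **rate** $s_t$ and **bonus** $w_t$ are*

| output | $u_t$ | $s_t$ | $w_t$ |
|---|---|---|---|
| a symbol | $d$ | $\iota$ | $0$ |
| `insample'` | $d$ | $\iota$ | $\iota d'$ |
| `insample` | $\infty$ | $0$ | $\iota d$ |

*Its **test** $T_t\subseteq\mathbb R$ and its set of **moves** $Y_t\subseteq\mathbb R$ are*

| guard | assignment | non-assignment |
|---|---|---|
| $<$ | $T_t=(-\infty,0]$, $\ Y_t=[-u_t,u_t]$ | $T_t=\mathbb R$, $\ Y_t=[0,u_t]$ |
| $\ge$ | $T_t=[0,\infty)$, $\ Y_t=[-u_t,u_t]$ | $T_t=\mathbb R$, $\ Y_t=[-u_t,0]$ |
| `true` | $T_t=\{0\}$, $\ Y_t=[-u_t,u_t]$ | $T_t=\mathbb R$, $\ Y_t=\{0\}$ |

**Proposition 2.1.** *For $y\in\mathbb R^m$, write $c_i=y_1+\dots+y_i$. Then*

$$opt(\rho)=\max\Big\{\sum_{i=1}^m\big(w_{t_i}+s_{t_i}|y_i|\big)\ :\ y_i\in Y_{t_i}\text{ and }c_{i-1}\in T_{t_i}\text{ for all } i,\ \ c_m=0\Big\}.$$

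*Proof.* Let $\mathbf 1_i$ be the $i$th unit vector. The nonnegative combinations of the guard constraints are the inequalities $\langle y,\gamma\rangle\le0$ with

$$y=\sum_{i\ge2}f_i(\mathbf 1_i-\mathbf 1_{at(i)}),\tag{1}$$

where $f_i\ge0$, $f_i\le0$ or $f_i=0$ according as $t_i$ has guard $<$, $\ge$ or `true`.

Consider the infimum of $\sum_{i\notin O}d_i|\Delta_i-\gamma_i|+\langle y,\gamma\rangle$ over all $\gamma$ vanishing on $O$. It equals $\sum_{i\notin O}y_i\Delta_i$ if $|y_i|\le d_i$ for all $i\notin O$, and $-\infty$ otherwise. Linear programming duality gives

$$opt(\rho,\Delta)=\max_y\sum_{i\notin O}y_i\Delta_i+\sum_{i\in O}d_i|\Delta_i|+\sum_{i\in O'}d_i'|\Delta_i|,$$

where $y$ has the form (1) and $|y_i|\le u_{t_i}$. For fixed $y$, the best $\Delta$ has $\Delta_i=\pm\iota_i$ with $y_i\Delta_i\ge0$. This yields the stated objective.

It remains to rewrite (1). The map $at$ makes the steps into a tree rooted at $1$. So $y$ can be written as in (1) with some real $f_i$ if and only if $c_m=0$, and then $f_i$ is the sum of $y$ over the subtree of $i$. A non-assignment step is a leaf, so $f_i=y_i$. The subtree of an assignment step is $\{i,\dots,m\}$, so $f_i=-c_{i-1}$. The sign conditions on $f$ are now those of Definition 2.1. □

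### 2.2 Removing cycles

**Definition 2.2.** *A **counter graph** $G$ is a directed acyclic multigraph with $n\ge1$ edges, in which all vertices are reachable from a source $v_0$. Each edge $e$ has*

- *a test $T_e\in\{\mathbb R,[0,\infty),(-\infty,0],\{0\}\}$;*
- *a direction $\sigma_e\in\{1,-1\}$ and a capacity $u_e\in[0,\infty]$, giving moves $Y_e=\{y\in\mathbb R:0\le\sigma_ey\le u_e\}$;*
- *a rate $s_e\in\{0,1\}$ and a bonus $w_e\in[0,\infty)$.*

**Definition 2.3.** *A **run** consists of a path $e_1\cdots e_m$ from $v_0$, moves $y_i\in Y_{e_i}$, and real counters $c_0=0,c_1,\dots,c_m$ with $c_{i-1}\in T_{e_i}$. Its **value** is*

$$\sum_{i=1}^m\big(w_{e_i}+s_{e_i}|y_i|-|c_i-c_{i-1}-y_i|\big).$$

*It is **closed** if $c_m=0$, and **exact** if $c_i=c_{i-1}+y_i$ for all $i$. Let $val(G)$ be the supremum of the values of closed exact runs.*

A general run may thus correct its counter after each move, at unit price. The algorithm will use this freedom.

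**Proposition 2.2.** *In $O(N)$ operations we can either determine that $opt(\mathcal A)=\infty$, or construct a counter graph $G$ with $O(N)$ edges and $val(G)=opt(\mathcal A)$.*

*Proof.* Compute the strongly connected components of $\mathcal A$. Call a transition *internal* if its ends lie in the same component. We first check for two patterns, which correspond to the disclosing and leaking cycles of Chadha, Sistla and Viswanathan.

- Suppose an internal transition has positive bonus. Repeating a cycle through it, with $y=0$, shows that $opt(\mathcal A)=\infty$.
- Otherwise, suppose a component has an internal assignment and an internal transition $t$ whose guard is not `true`. Then $t$ reads an input and $w_t=0$, so $s_t=1$. Go $2k$ times around a closed walk through both transitions, and choose one occurrence $j$ of $t$ in each even round. The pairs $\{at(j),j\}$ are disjoint. In (1), give these $f_j$ absolute value $d_{\min}$, the least $d$ in $\mathcal A$, and set the others to zero. This shows $opt(\mathcal A)\ge kd_{\min}$ for every $k$.

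Assume that neither pattern occurs. Replace each component $C$ by two consecutive edges $C^{in}\to C^{mid}\to C^{out}$, with test $\mathbb R$, rate $1$, bonus $0$, and directions $1$ and $-1$. The first has capacity $\infty$ if $C$ has an internal $<$ transition, and $0$ otherwise. The second is defined in the same way using $\ge$.

A transition $t$ from $C$ to another component $C'$ becomes an edge $C^{out}\to C'^{\,in}$ with the data of Definition 2.1. If $Y_t$ is two-sided, we use two parallel edges, one for each direction. The source is $C^{in}$ for the initial component.

We compare the solutions in Proposition 2.1 with closed exact runs, one component at a time.

If $C$ has no internal assignment, its internal transitions have test $\mathbb R$ and bonus $0$, and those with nonzero moves have rate $1$. So we may add up the positive moves and the negative moves made inside $C$, and place the totals on the two edges. Conversely, any totals allowed on these edges can be realized between any two states of $C$, by a walk that uses the relevant transitions often enough.

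If $C$ has an internal assignment, all its internal guards are `true`. Each state of $C$ then has only one outgoing transition, and a path never leaves $C$. The counter is zero before each internal assignment. It is also zero afterwards, because it does not change until the next assignment or the end of the path. So all moves inside $C$ are zero, as they are on the two edges of capacity $0$. □

### 2.3 A coarse estimate in linear time

**Definition 2.4.** *A **link** is a pair of edges $(e,f)$ with $\sigma_f=-\sigma_e$ and $s_e+s_f\ge1$, such that some path begins with $e$, ends with $f$, and has $\sigma_e$ in the test of every edge after $e$. Its **width** is $\min(u_e,u_f)$. Let $\beta\in[0,\infty]$ be the largest of all widths and all bonuses.*

The next proposition is a flow decomposition. It shows that corrections never help, and that we may restrict attention to runs whose total movement is comparable to their value.

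**Proposition 2.3.** *For every closed run of value $V$, there is a closed exact run $(\hat y,\hat c)$ on the same path whose value $\hat V$ satisfies*

$$V\le\hat V\le n^2\beta,\qquad \sum_i|\hat y_i|\le2\hat V,\qquad |\hat y_i|,|\hat c_i|\le\hat V.$$

*Proof.* Put $x_{2i}=c_i$ and $x_{2i-1}=c_{i-1}+y_i$. Put $r_{2i-1}=s_{e_i}$ and $r_{2i}=-1$. Then $x_0=x_{2m}=0$ and

$$V=\sum_iw_{e_i}+\sum_kr_k|x_k-x_{k-1}|.$$

For $\sigma=\pm1$ and $1\le p<q\le2m$, let $f^\sigma_{pq}$ be the measure of the set of levels $\lambda>0$ for which $\{p,\dots,q-1\}$ is a maximal interval of indices $k$ with $\sigma x_k>\lambda$. Integrating over levels gives

$$\max(\sigma x_k,0)=\sum_{p\le k<q}f^\sigma_{pq},\qquad |x_k-x_{k-1}|=\sum_{(\sigma,p,q):\ k\in\{p,q\}}f^\sigma_{pq}.\tag{2}$$

In particular, $V=\sum_iw_{e_i}+\sum(r_p+r_q)f^\sigma_{pq}$. If $f^\sigma_{pq}>0$, then $x_p-x_{p-1}$ and $x_p,\dots,x_{q-1}$ have sign $\sigma$, while $x_q-x_{q-1}$ has sign $-\sigma$.

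Keep the triples with $f^\sigma_{pq}>0$ and $r_p+r_q\ge1$. They have $p=2i-1$ and $q=2j-1$ for some $i<j$. Starting from $\hat y=0$, add $\sigma f^\sigma_{pq}$ to $\hat y_i$ and subtract it from $\hat y_j$ for each kept triple. Let $\hat c$ be the partial sums of $\hat y$.

By (2), each $\hat y_i$ lies between $0$ and $y_i$, and each $\hat c_i$ lies between $0$ and $c_i$. So this is a closed exact run. Its value is $\hat V=\sum_iw_{e_i}+\sum_{\rm kept}(r_p+r_q)f^\sigma_{pq}\ge V$. Writing $F=\sum_{\rm kept}f^\sigma_{pq}$, we have $F\le\hat V$, $\sum_i|\hat y_i|=2F$, and $|\hat y_i|,|\hat c_i|\le F$.

Finally, a kept triple makes $(e_i,e_j)$ a link of width at least $f^\sigma_{pq}$, and has $\sigma=\sigma_{e_i}$. Hence $\hat V\le m\beta+2\binom m2\beta\le n^2\beta$. □

**Proposition 2.4.** *We have $\beta\le val(G)\le n^2\beta$, and $\beta$ can be computed in $O(n)$ operations. Replacing every capacity $u_e$ by $\min(u_e,n^2\beta)$ does not change $val(G)$.*

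*Proof.* The upper bound and the last claim follow from Proposition 2.3. For the lower bound, any bonus is collected by a run with zero moves. For a link $(e,f)$ and a real $y\ge0$ not exceeding its width, move by $\sigma_ey$ on $e$, by $-\sigma_ey$ on $f$, and by zero elsewhere. This has value at least $y$.

Let $B_v(\sigma,s)$ be the largest capacity of an edge with direction $\sigma$ and rate $s$ from whose head $v$ is reachable along edges whose tests contain $\sigma$. Let it be $0$ if there is no such edge. We compute these numbers in topological order. An edge $f=(v,v')$ offers $u_f$ to $B_{v'}(\sigma_f,s_f)$, and offers $B_v(\sigma,s)$ to $B_{v'}(\sigma,s)$ whenever $\sigma\in T_f$.

Then $\beta$ is the maximum of the bonuses and of the numbers $\min(u_f,B_v(-\sigma_f,s))$, over edges $f=(v,v')$ with $-\sigma_f\in T_f$ and $s+s_f\ge1$. □

## 3 Approximating the tight cost in near-linear time

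A dynamic program that rounds the counter on every edge makes an error on every edge. Its grid must therefore grow linearly with $n$, and it takes quadratic time. We instead store a few runs at each vertex, with their true counters and values, and select them by quadratic penalties. The main error will be proportional to the distance the counter travels, which Proposition 2.3 controls.

Testing a value function against quadratics centred on a grid is an idea from max-plus numerical methods; see Akian, Gaubert and Lakhoua ("The max-plus finite element method for solving deterministic optimal control problems", arXiv:math/0603619). Our analysis resembles the doubling of variables of Crandall and Lions.

A similar quadratic barrier arises for restricted shortest paths. It was broken for directed graphs by Ashvinkumar, Bernstein and Karczmarz (SODA 2025); see also Ashvinkumar ("A Deterministic Near-Linear Time Approximation Algorithm for Restricted Shortest Paths in Directed Graphs", arXiv:2610.18337). There the resource only increases and is checked once, whereas our counter moves both ways and may be tested on every edge. We use no result from those papers.

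### 3.1 The algorithm

Fix a counter graph $G$, a number $0<\beta<\infty$ and $M=n^2\beta$, such that $\beta\le val(G)\le M$ and all capacities are at most $M$. Given $0<\eta\le1$, choose:

- $\varphi$, the power of two with $\eta/88<\varphi\le\eta/44$;
- $\zeta$, the largest power of two not exceeding $\max\{\varphi,\,1/(16\sqrt n)\}$;
- $h=\varphi\zeta$ and $\tau=\varphi\beta/n$.

Note that $\zeta\le1/16$, and that $\zeta=\varphi$ or $\zeta\le1/(16\sqrt n)$. Let $J$ be the least integer with $2^J\tau/2\ge2M$, and put

$$Z_+=\{2^j(1+ih)\tau/2:\ 0\le j\le J,\ 0\le i<1/h\},\qquad Z=(-Z_+)\cup\{0\}\cup Z_+,$$

with $i,j$ integers. Consecutive points of $Z_+$ have ratio at most $1+h$, and

$$|Z|=O\big(\eta^{-1}\min\{\eta^{-1},\sqrt n\}\log(2n/\eta)\big).\tag{3}$$

**Definition 3.1.** *The **penalty** of $a\in\mathbb R$ at $z\ne0$ is*

$$K(a,z)=\frac{(a-z)^2}{2\varphi|z|}.$$

*We put $K(0,0)=0$, and $K(a,0)=\infty$ for $a\neq0$.*

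Apart from the bonus, the most that a run can earn on $e$ while changing its counter by $x$ is

$$\psi_e(x)=\max_{y\in Y_e}\big(s_e|y|-|x-y|\big)=\begin{cases}-\operatorname{dist}(x,Y_e)&\text{if }s_e=0,\\ u_e-|x-\sigma_eu_e|&\text{if }s_e=1.\end{cases}$$

This function is concave and $1$-Lipschitz.

**Definition 3.2.** *A **label** is a pair $(R,a)$ of reals. The source stores only the label $(0,0)$, at $z=0$. For every other vertex $v'$, in topological order, the **candidates** are the labels*

$$\big(R+w_e+\psi_e(a'-a),\ a'\big),$$

*where $e=(v,v')$ is an edge, $(R,a)$ is stored at $v$, $a\in T_e$, and $a'\in\mathbb R$. For each $z\in Z$, the vertex $v'$ stores one candidate $(R',a')$ maximizing $R'-K(a',z)$. Write $S_{v'}(z)$ for this maximum, and put $S_{v_0}(0)=0$. The output is $L=\max_vS_v(0)$.*

The maxima exist and are finite. Indeed, the label stored at $z=0$ has $a=0$ and passes every test, so the candidates form a nonempty finite collection of concave families indexed by $a'$. Moreover, a label $(R,a)$ stored at $z$ satisfies

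$$|a-z|\le\varphi|z|.\tag{4}$$

For $z\ne0$, this holds because $\psi_e$ is $1$-Lipschitz, while $K(\cdot,z)$ has slope greater than $1$ in absolute value outside this range.

### 3.2 Closeness of the output to the tight cost

**Proposition 3.1.** *We have $(1-22\varphi)\,val(G)\le L\le val(G)$.*

*Proof.* By induction, every label stored at $v$ consists of the value and the final counter of a run ending at $v$. So $L$ is the value of a closed run, and $L\le val(G)$ by Proposition 2.3.

For the lower bound, take a closed exact run through $v_0,v_1,\dots,v_m$, of value $V$, with $\sum|y_i|\le2V$ and $|c_i|\le V\le M$. By Proposition 2.3, the supremum of such $V$ is $val(G)$. Let $V_i$ be the value of its first $i$ steps. Put $b_i=c_i$ if $|c_i|\ge\tau$, and $b_i=0$ otherwise. Then

$$|(b_i-b_{i-1})-y_i|\le2\tau.\tag{5}$$

Put $\ell_i=9\varphi|b_i-b_{i-1}|+\varphi|b_i|/n+2\tau$. We claim that for each $i$ there is $z_i\in Z$ with

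$$|z_i-b_i|\le2\varphi|b_i|\qquad\text{and}\qquad S_{v_i}(z_i)-K(b_i,z_i)\ \ge\ V_i-\sum_{j=1}^i\ell_j.\tag{6}$$

For $i=0$, take $z_0=0$. Assume (6) for $i-1$, and let $(R,a)$ be the label stored at $v_{i-1}$ for $z_{i-1}$. By (4) and (6), either $a=b_{i-1}=0$, or $a$ has the sign of $b_{i-1}=c_{i-1}$. In both cases $a\in T_{e_i}$.

Lemma 4, proved at the end of the paper, gives $a'\in\mathbb R$ and $z_i\in Z$ with $|z_i-b_i|\le2\varphi|b_i|$. Together with (5), it also gives

$$|a'-a-y_i|+K(a',z_i)+K(b_i,z_i)\le K(a,z_{i-1})+K(b_{i-1},z_{i-1})+\ell_i.$$

Using the candidate at $v_i$ determined by $e_i$, $(R,a)$ and $a'$, we obtain

$$\begin{aligned}S_{v_i}(z_i)-K(b_i,z_i)&\ge R+w_{e_i}+s_{e_i}|y_i|-|a'-a-y_i|-K(a',z_i)-K(b_i,z_i)\\&\ge S_{v_{i-1}}(z_{i-1})-K(b_{i-1},z_{i-1})+(V_i-V_{i-1})-\ell_i.\end{aligned}$$

This proves (6).

Since $b_m=0$, we have $z_m=0$, so $L\ge V-\sum_j\ell_j$. Finally, by (5), $m\le n$ and $18\varphi\le1$,

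$$\sum_j\ell_j\le9\varphi(2V+2\tau n)+\varphi V+2\tau n\le19\varphi V+3\varphi\beta\le22\varphi\,val(G).$$

Taking the supremum over $V$ completes the proof. □

### 3.3 Computing the labels

We use the following result of Aggarwal, Klawe, Moran, Shor and Wilber ("Geometric applications of a matrix-searching algorithm", Algorithmica, 1987). Suppose a $k\times l$ matrix satisfies $A_{ij}+A_{i'j'}\ge A_{ij'}+A_{i'j}$ whenever $i<i'$ and $j<j'$. Then a maximum of every row can be found in $O(k+l)$ steps, counting the evaluation of an entry as one step.

**Proposition 3.2.** *All labels can be computed in $O(n|Z|)$ arithmetic operations. If the data of $G$ and $\beta$ are rational, all numbers involved have bit length polynomial in the length of these data and in $\log(1/\eta)$.*

*Proof.* We first show that the counters stored at a vertex are nondecreasing in $z$. By (4), they have the sign of $z$. Let $(R_1,a_1)$ and $(R_2,a_2)$ be stored at $0<z_1<z_2$. Both were chosen from the same candidates, so adding their optimality inequalities gives

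$$K(a_1,z_1)+K(a_2,z_2)\le K(a_2,z_1)+K(a_1,z_2).$$

This says $(a_1^2-a_2^2)(1/z_1-1/z_2)\le0$, so $a_1\le a_2$. Negative $z$ are symmetric.

Fix an edge $e=(v,v')$. For $z\ne0$, put

$$W_e(a,z)=\max_{a'}\big(\psi_e(a'-a)-K(a',z)\big).$$

The maximizer is a breakpoint or a stationary point of one piece, and $\psi_e$ has slopes in $\{-1,0,1\}$. So it is one of

$$a,\qquad a+\sigma_eu_e,\qquad z,\qquad z\pm\varphi|z|,\tag{7}$$

and $W_e(a,z)$ takes $O(1)$ operations to evaluate.

Form a matrix with a row for each $z\in Z_+$ and a column for each label $(R,a)$ at $v$ with $a\in T_e$, both in increasing order. Its entries are $R+w_e+W_e(a,z)$. By Lemma 5, it satisfies the hypothesis of the matrix search. We thus find the best candidate through $e$ for every $z\in Z_+$ in $O(|Z|)$ operations. Negative $z$ are handled by reflection, and $z=0$ by one scan of the labels. Taking maxima over incoming edges gives the stated count.

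By (7), every stored $R$ and $a$ is an integer combination of the bonuses, the capacities and $\varphi h\tau/2$. By (4), they have absolute value $O(nM)$. This bounds the bit lengths. □

**Theorem 1.** *There is a deterministic algorithm which, given a DiPA $\mathcal A$ of size $N$ and a rational $0<\eta\le1$, decides in $O(N)$ operations whether $opt(\mathcal A)$ is finite. If it is, the algorithm returns a rational $L$ with*

$$L\le opt(\mathcal A)\le(1+\eta)L$$

*using*

$$O\!\left(\frac N\eta\,\min\Big\{\frac1\eta,\sqrt N\Big\}\log\frac N\eta\right)$$

*arithmetic operations and comparisons, on rationals of polynomial bit length.*

*Proof.* Apply Propositions 2.2 and 2.4. These decide finiteness, and we return $0$ if $\beta=0$. Otherwise, truncate the capacities at $M$ and compute $L$ as in Definition 3.2. Proposition 3.1 gives

$$opt(\mathcal A)\ge L\ge(1-\eta/2)\,opt(\mathcal A)\ge opt(\mathcal A)/(1+\eta).$$

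The operation count follows from Proposition 3.2 and (3). □

Linear-time decidability of finiteness was already known. Theorem 1 shows that, for any fixed accuracy, approximating the tight cost takes only a logarithmic factor more.

## 4 Can the tight cost be computed exactly?

In Section 3.5 of Nittoor's paper, the maximization over $\Delta$ is suspected to be NP-hard for a given sequence of segments. We confirm this by a reduction from the NP-complete problem Partition. It asks whether positive integers $p_1,\dots,p_k$ admit signs with $\sum\pm p_j=0$.

We also use a theorem of Abboud, Bringmann, Hermelin and Shabtay ("SETH-Based Lower Bounds for Subset Sum and Bicriteria Path", SODA 2019). Under the Strong Exponential Time Hypothesis (SETH), for every $\delta>0$ there is $\delta'>0$ such that Subset Sum with $k$ items and target $T$ cannot be solved in time $O(T^{1-\delta}2^{\delta'k})$.

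**Theorem 2.**

1. *Given a DiPA $\mathcal A$ and a rational $D\ge0$, with numbers in binary, deciding whether $opt(\mathcal A)>D$ is NP-complete.*
2. *Under SETH, there is no $0<\delta<1$ for which the guarantee of Theorem 1 can be achieved in time $\eta^{-(1-\delta)}$ times a polynomial in the input length.*

*Both lower bounds hold when $\mathcal A$ is a single path of input assignment transitions with symbol outputs.*

*Proof.* For membership in NP, first test finiteness and construct $G$. Then guess a path of $G$. Each edge has a fixed direction, so $|y_i|=\sigma_{e_i}y_i$. The best closed exact run on the guessed path is therefore found by a linear program.

For hardness, take an instance of Partition and let $P=\sum p_j$. Let $\mathcal A$ be a path of $k+2$ input assignment transitions with symbol outputs. The first has guard `true`, the others have guard $\ge$, and

$$(d_1,\dots,d_{k+2})=(P,p_1,\dots,p_k,P).$$

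A solution on a prefix extends to the whole path by zero moves. So by Proposition 2.1, $opt(\mathcal A)$ is the maximum of $\sum|y_i|$ subject to $|y_i|\le d_i$, $c_i\ge0$ and $c_{k+2}=0$.

If suitable signs exist, then $y=(P,\pm p_1,\dots,\pm p_k,-P)$ is feasible, and $opt(\mathcal A)=3P$.

Suppose they do not, and let $y$ be feasible. Since $y_1\ge0\ge y_{k+2}$, we can write $y_i=\sigma_i|y_i|$ with signs satisfying $\sigma_1=1$ and $\sigma_{k+2}=-1$. Using $\sum y_i=0$,

$$3P-\sum_i|y_i|=\sum_i(d_i-|y_i|)\ge\Big|\sum_i\sigma_i(d_i-|y_i|)\Big|=\Big|\sum_j\sigma_{j+1}p_j\Big|\ge1.$$

So $opt(\mathcal A)\le3P-1$, and the choice $D=3P-1$ proves part 1.

For part 2, take an instance of Subset Sum and discard the items larger than $T$. Let $S\le kT$ be the sum of the rest. Adding the item $|S-2T|$, if it is nonzero, gives an equivalent instance of Partition with $P=O(kT)$.

With $\eta=1/(3P)$ we have $3P/(1+\eta)>3P-1$, so an approximation decides this instance. The supposed algorithm would solve Subset Sum in time $T^{1-\delta}\operatorname{poly}(k,\log T)$. This is $O(T^{1-\delta/2}2^{\delta'k})$ for every $\delta'>0$, contradicting the theorem above. □

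The bound in Theorem 1 is at most $O(N^{3/2}\eta^{-1}\log(N/\eta))$, so it attains the exponent of $1/\eta$ allowed by part 2. We do not obtain a bound that is near-linear in $N$ and in $1/\eta$ simultaneously.

## 5 What do these results say about privacy?

We use the path formulation of privacy for DiPA.

**Definition 5.1.** *An **observation** is the event that $\mathcal A$ follows a given path with each real output in a given interval. A real $D\ge0$ is a **privacy constant** for $\mathcal A$ if*

$$\Pr\nolimits_X[\mathcal E]\le e^{D\varepsilon}\Pr\nolimits_{X'}[\mathcal E]$$

*for every $\varepsilon>0$, every observation $\mathcal E$, and all inputs $X,X'$ for its path that differ by at most $1$ in each coordinate.*

The next proposition combines the usual shift argument with a Laplace tail estimate. We include it only to translate Theorems 1 and 2, which do not depend on it, and we claim no novelty for it.

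**Proposition 5.1.** *A real $D\ge0$ is a privacy constant for $\mathcal A$ if and only if $D\ge opt(\mathcal A)$.*

*Proof.* Let $X'=X+\Delta$, and let $\gamma$ attain $opt(\rho,\Delta)$. View an observation on $\rho$ as a set of values of all the `insample` variables and the output `insample'` variables. Adding $\gamma$ to the `insample` coordinates maps this set into itself. By the triangle inequality, the density under $X$ at a point is at most $e^{\varepsilon\,opt(\rho,\Delta)}$ times the density under $X'$ at its image. Integrating shows that any $D\ge opt(\mathcal A)$ is a privacy constant.

Conversely, let $D$ be a privacy constant, and fix $\rho$, $\Delta$ and $\delta>0$. Join $i$ to $at(i)$ whenever the guard of $t_i$ is not `true`. Each tree of this forest has exactly one step with guard `true`, and hence at most one non-input step. We can therefore choose $X$ so that the mean of `insample` is constant on each tree.

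Let $\xi_i,\xi_i'$ be the samples at step $i$ minus their means under $X$. Let $\mathcal E$ be the observation that $\rho$ is followed, with $|\xi_i|<\delta$ on $O$ and $|\xi'_i|<\delta$ on $O'$. The guards compare $\xi_i$ with $\xi_{at(i)}$, and can all hold strictly because they form a forest. By scaling, they hold under $X$ with a probability $p>0$ independent of $\varepsilon$. So $\Pr_X[\mathcal E]\to p$ as $\varepsilon\to\infty$.

Put

$$H=\sum_id_i|\xi_i-\Delta_i|+\sum_{i\in O'}d_i'|\xi_i'-\Delta_i|,\qquad B=\sum_id_i+\sum_{i\in O'}d_i'.$$

On $\mathcal E$, the shifts $\gamma_i=\operatorname{sgn}(\xi_i)\max(|\xi_i|-\delta,0)$ are valid, so $H\ge opt(\rho,\Delta)-\delta B$. Under $X+\Delta$, the variable $\varepsilon H$ is a sum of $k=m+|O'|$ independent standard exponentials. For $0<\theta<1$, Markov's inequality applied to $e^{\theta\varepsilon H}$ gives

$$\Pr\nolimits_{X+\Delta}[\mathcal E]\le(1-\theta)^{-k}e^{-\theta\varepsilon(opt(\rho,\Delta)-\delta B)}.$$

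Letting $\varepsilon\to\infty$ shows $D\ge\theta(opt(\rho,\Delta)-\delta B)$. Now let $\theta\to1$ and $\delta\to0$. □

**Corollary 5.1.** *When a DiPA has a privacy constant, one within a factor $1+\eta$ of the least can be computed in the number of operations given in Theorem 1. Deciding whether a given rational is a privacy constant for a given DiPA is coNP-complete.*

*Proof.* By Proposition 5.1, the number $(1+\eta)L$ from Theorem 1 is such a constant. The second claim follows from Theorem 2. □

So checking a given constant is harder than checking that some constant exists, unless P = NP. The corollary concerns constants that hold for all $\varepsilon$ at once. At one fixed $\varepsilon$, it gives only an upper bound on the privacy loss.

## Lemmata

We use the notation of Section 3.

### Properties of the grid

**Lemma 3.** *For $x\in[\tau/2,2M]$, let $E(x)=\min_{z\in Z_+}(x-z)^2/z$. Every minimizer $z$ satisfies $|x-z|\le hx$. Moreover, $0\le E(x)\le h^2x$, and $E$ is $2h$-Lipschitz.*

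*Proof.* Let $z_-\le x\le z_+$, where $z_-,z_+$ are consecutive points of $Z_+$. The function $z\mapsto x^2/z-2x+z$ strictly decreases for $z<x$ and strictly increases for $z>x$. So every minimizer is $z_-$ or $z_+$. Both satisfy

$$|x-z|\le hz_-\le h\min(x,z),$$

which gives the first two claims. On $[z_-,z_+]$, the function $E$ is the minimum of two functions whose derivatives $2(x-z)/z$ have absolute value at most $2h$. This gives the last claim. □

### For the proof of Proposition 3.1

**Lemma 4.** *Let each of $b,b'$ be zero or have absolute value in $[\tau,M]$. Let $z\in Z$ and $a\in\mathbb R$ satisfy $|z-b|\le2\varphi|b|$ and $|a-z|\le\varphi|z|$. Then there are $a'\in\mathbb R$ and $z'\in Z$ with $|z'-b'|\le2\varphi|b'|$ and*

$$|(a'-a)-(b'-b)|+K(a',z')+K(b',z')\le K(a,z)+K(b,z)+9\varphi|b'-b|+\frac{\varphi|b'|}n.$$

*Proof.* Since $\varphi\le1/44$, we have

$$|a-b|\le\varphi(1+2\varphi)|b|+2\varphi|b|\le3.2\,\varphi|b|.\tag{8}$$

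*Case 1: $bb'\le0$.* Take $a'=b'$. If $b'=0$, take $z'=0$. Otherwise, let $z'$ have the sign of $b'$, with $|z'|$ a minimizer for $E(|b'|)$. By Lemma 3, $|z'-b'|\le h|b'|$ and $2K(b',z')\le h^2|b'|/\varphi\le\varphi|b'|$. The left side is then at most

$$3.2\,\varphi|b|+\varphi|b'|\le3.2\,\varphi|b'-b|.$$

This suffices because $K\ge0$.

*Case 2: $bb'>0$.* By symmetry, assume $b,b'>0$, so that $a,z>0$. We preserve the ratio of the two counters. Put

$$r=a/b,\qquad a'=rb',\qquad q=\sqrt{(1+r^2)/2},\qquad g=2q-1-r.$$

By (8), $|r-1|\le3.2\,\varphi$ and $r\ge0.9$. In particular,

$$|(a'-a)-(b'-b)|=|r-1|\,|b'-b|\le3.2\,\varphi|b'-b|.\tag{9}$$

Since $2q\ge1+r$,

$$0\le g=\frac{(r-1)^2}{2q+1+r}\le3\varphi^2,\qquad |q-1|\le\frac{|r-1|+g}2\le1.7\,\varphi.$$

Thus $0.9\le q\le1.1$, and Lemma 3 applies to $qb$ and $qb'$. Let $z'$ be a minimizer for $E(qb')$. As $h\le\varphi/16$,

$$|z'-b'|\le(hq+|q-1|)\,b'\le2\varphi b'.$$

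Expanding the squares shows that, for all $x,\tilde z>0$,

$$K(rx,\tilde z)+K(x,\tilde z)=\frac1\varphi\Big(gx+\frac{(qx-\tilde z)^2}{\tilde z}\Big).$$

Apply this to $(b',z')$ and to $(b,z)$, and use $(qb-z)^2/z\ge E(qb)$. We get

$$K(a',z')+K(b',z')-K(a,z)-K(b,z)\le3\varphi|b'-b|+\frac{E(qb')-E(qb)}\varphi.\tag{10}$$

We bound the last term using Lemma 3.

- If $\zeta=\varphi$, the Lipschitz bound makes it at most $2\zeta q|b'-b|\le2.2\,\varphi|b'-b|$.
- If $\zeta\le1/(16\sqrt n)$, it is at most $h^2qb'/\varphi=\varphi\zeta^2qb'\le\varphi b'/n$.

Adding (9) and (10) proves the lemma, since $3.2+3+2.2\le9$. □

### For the proof of Proposition 3.2

**Lemma 5.** *If $a_1\le a_2$ and $0<z_1<z_2$, then*

$$W_e(a_1,z_1)+W_e(a_2,z_2)\ge W_e(a_1,z_2)+W_e(a_2,z_1).$$

*Proof.* Let $p$ attain $W_e(a_1,z_2)$ and let $q$ attain $W_e(a_2,z_1)$. Both are positive, by the argument for (4).

If $p\le q$, use $p$ in $W_e(a_1,z_1)$ and $q$ in $W_e(a_2,z_2)$. The $\psi_e$ terms are the same as on the right side. The total penalty changes by $(p^2-q^2)(1/z_1-1/z_2)/(2\varphi)\le0$.

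If $p>q$, use $q$ in $W_e(a_1,z_1)$ and $p$ in $W_e(a_2,z_2)$. Now the penalties are the same as on the right side. The numbers $q-a_1$ and $p-a_2$ lie between $q-a_2$ and $p-a_1$, and the two pairs have equal sums. By concavity,

$$\psi_e(q-a_1)+\psi_e(p-a_2)\ge\psi_e(p-a_1)+\psi_e(q-a_2).$$

□
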